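# Can Deleted Reviews Be Recovered from Later Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian consumers with heterogeneous tastes learn the quality of a product from an ordered list of likes and dislikes. Each review changes who buys next, and so leaves a trace in the reviews that follow. We ask whether this trace suffices to recover reviews that have been deleted. With a continuum of qualities, the answer depends on the fraction $s$ of a quality gain that self-selection removes from the long-run rating. When $s<1$, the influence of the $k$-th of $n$ reviews on expected quality is asymptotically proportional to $k^{-s}n^{s-1}$. In markets where $s$ never equals one, recovery has a sharp threshold. If $s\ge 1/2$, then after any finite number of initial reviews is deleted, the remaining ones determine exactly the posterior that the deleted ones produced. If $s<1/2$, they rule out no possible past. Linear demand with normal noise always lies above the threshold. With exponential tastes $s=1$, and the loss of a single review leaves the quality uncertain forever.

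## 1 Introduction

Reviews are removed by moderators, withdrawn by their authors, and dropped when platforms change. By then they have been read, and have affected who bought the product. It is natural to ask how much of their content survives in the reviews of those buyers.

We study this question in the model of Ifrach, Maglaras, and Scarsini (2013), henceforth IMS. Consumers read the ordered record of reviews, buy if their expected utility is nonnegative, and report whether their realized utility was nonnegative. Proposition 4.1 of IMS shows that a like followed by a dislike yields a weakly higher belief than the reverse order. An early like attracts buyers who are harder to please, so it also makes later reviews better news. That result gives the sign of the order effect, and our question turns on its size. We let quality range over an interval, whereas IMS allow two values.

The relevant parameter is the *selection strength* $s$. A better product pleases a given buyer more often. Once known to be better, it also attracts less enthusiastic buyers. The number $s$ is the ratio of the second effect to the first.

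First, Theorem 3.1 measures the influence of one review. For $s<1$ it follows a power law with an explicit constant. For exponential types, where $s=1$, it never fades. For $s>1$, reversing a single entry of a long record sends the reader's belief to an end of the quality range.

Second, Theorem 4.1 answers the question in the title. Provided $s$ avoids the value one, the posterior after $k$ reviews can be reconstructed from reviews $k+1,k+2,\dots$ if and only if $s\ge1/2$ at the true quality. Proposition 2.2 shows that standard demand models satisfy this inequality.

Finally, Theorem 5.1 treats exponential types, which IMS assume in their comparison of pricing policies. The first $k$ reviews explain all but $O(1/k)$ of the variance of quality. The infinitely many later reviews, taken by themselves, explain only $O(1/k)$ of it. With the two-point prior of IMS, both quantities are exponentially small.

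Work on Bayesian learning from reviews has concentrated on whether and how fast quality is learned. This includes the published successor of IMS (Ifrach, Maglaras, Scarsini, and Zseleva, 2019) and Besbes and Scarsini (2018). Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) compute learning speeds under self-selection, for full histories and for summary statistics. Boursier, Perchet, and Scarsini (2020) allow multidimensional, continuous, and changing quality. Li and Hitt (2008) and Park, Shin, and Xie (2021) document effects of early reviews empirically. To our knowledge, neither the size of the order effect nor the recoverability of past reviews has been determined in the Bayesian model.

Early events also have lasting effects in the herding models of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), where learning stops. Frick, Iijima, and Ishii (2020) show that a slightly misspecified type distribution can destroy social learning. Our market is correctly specified and always learns.

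Several tools are borrowed. The square-summability criterion for telling two pasts apart is due to Kakutani (1948) and, for dependent sequences, to Kabanov, Liptser, and Shiryaev (1977). Levin, Pemantle, and Peres (2001) study a related detection threshold, and the exponent $1/2$ is familiar from urn processes (Freedman, 1965). Our use of extreme limit points of beliefs follows Heidhues, Kőszegi, and Strack (2018). The last step in the proof of Theorem 4.1 adapts the nonconvergence arguments of Pemantle (1990) and Brandière and Duflo (1996).

Section 2 sets up the model. Sections 3–5 present the three results, and Appendix A proves them.

**Notation.** For a random variable $X$ we write $f_X$, $F_X$, $\bar F_X$ and $\lambda_X=f_X/\bar F_X$ for its density, distribution function, survival function and failure rate. The relation $x_n\asymp y_n$ means that $x_n/y_n$ stays between two positive constants.

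## 2 The model

A product of quality $Q\in J=[L,H]$, with prior density $\pi_0$, is sold at a fixed price $p$. Each consumer has a private type $\Theta$ and, on buying, gets utility $\Theta+Q+\varepsilon-p$, where $\varepsilon$ has mean zero. Types and disturbances form i.i.d. sequences, independent of each other and of $Q$. The following assumption is maintained unless stated otherwise.

**Assumption 2.1.**

(a) $\pi_0$ is positive and $C^2$ on $J$.

(b) $f_\varepsilon$ is positive and strictly log-concave, and extends to a bounded holomorphic function on a strip around the real axis.

(c) $\Theta$ has a density that is positive and $C^1$ on $[p-H,p-L]$, and $\bar F_\Theta(p-L)>0$.

Normal, logistic and centered Gumbel disturbances satisfy (b).

As in IMS, consumers who do not buy are unobserved and carry no information, so we index time by reviews. Let $R_n=1$ if the $n$-th buyer's utility is nonnegative, and $R_n=0$ otherwise. When expected quality is $m$, the buyers are the types above $p-m$. A product of quality $q$ is then liked with probability

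$$g(q,m)=\frac1{\bar F_\Theta(p-m)}\int_{p-m}^\infty \bar F_\varepsilon(p-q-x)\,\mathrm dF_\Theta(x).\tag{2.1}$$

Put $g_1=g$ and $g_0=1-g$. Every finite record $h$ of zeros and ones determines a posterior density $\pi(\cdot\mid h)$, with mean $m(h)$, through the recursion

$$\pi(q\mid h,r)\propto\pi(q\mid h)\,g_r(q,m(h)).$$

The realized record is $h_n=(R_1,\dots,R_n)$. Its posterior $\pi_n$ has mean $m_n$ and variance $v_n$.

Define

$$G(q)=g(q,q),\qquad a(q)=\partial_qg(q,q),\qquad I(q)=\frac{a(q)^2}{G(q)(1-G(q))},\qquad s(q)=-\frac{\partial_mg(q,q)}{a(q)}.$$

Here $G$ is the long-run fraction of likes, $I$ is the Fisher information in a review, and $s$ is the selection strength. They are related by

$$G'=a(1-s).\tag{2.2}$$

In statements about a sample path, $a$, $I$ and $s$ are evaluated at $Q$.

**Proposition 2.2.**

(a) *The function $s$ is positive. It is below one if $\lambda_\Theta$ is strictly increasing on the support of $\Theta$, equal to one if $\Theta$ is exponential, and above one if $\lambda_\Theta$ is strictly decreasing on that support.*

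(b) *If $\varepsilon$ is symmetric and $f_\Theta(x)\le f_\Theta(p-q)$ for all $x\ge p-q$, then $s(q)>1/2$.*

With symmetric noise, therefore, $1/2<s<1$ for uniform types, that is, for linear demand. The same holds for normal or logistic types whenever at most half of the consumers would buy at the true quality.

## 3 The influence of a single review

For $k\le n$, the *influence* of review $k$ on the belief after $n$ reviews is

$$\Delta_{k,n}=m(h_{k-1},1,R_{k+1},\dots,R_n)-m(h_{k-1},0,R_{k+1},\dots,R_n).$$

As in Proposition 4.1 of IMS, the other reviews are held fixed. So $\Delta_{k,n}$ measures how far a reader is misled if entry $k$ is altered after the later reviews have been written. It is different from the effect of planting a review to which later buyers respond.

**Theorem 3.1.** *The following hold with probability one.*

(a) *If $s<1$ on $J$, then for every $k$ the sequence $n^{1-s}\Delta_{k,n}$ has a limit $C_k\in(0,\infty)$. Moreover,*

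$$\Delta_{k,n}=\frac{1+o(1)}{a\,n}\Big(\frac nk\Big)^{s}\qquad\text{as }k\to\infty,\text{ uniformly in }n\ge k.$$

(b) *If types are exponential, then for every $k$ the sequence $\Delta_{k,n}$ has a limit $C_k>0$.*

(c) *If $s>1$ on $J$, then for every $k$ the expected quality computed from $h_n$ with entry $k$ reversed converges to $H$ if $R_k=0$, and to $L$ if $R_k=1$.*

The latest review has weight about $1/(an)$, and self-selection multiplies the weight of review $k$ by $(n/k)^s$. To see the mechanism, suppose that a reader overestimates the expected quality held by buyer $n+1$ by $\delta$. He then believes this buyer to be harder to please than she was. In effect, he credits the product with $s\delta$ units of extra quality when he reads her review. The error is thus fed back at every step with gain $s$.

The posterior standard deviation is of order $n^{-1/2}$. Hence one review is eventually worth arbitrarily many standard deviations when $s>1/2$, and a vanishing fraction of one when $s<1/2$. The next section shows that the same threshold governs recovery.

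## 4 Recovering deleted reviews

Suppose that the first $k$ reviews are deleted after the market has used them. An observer knows the model and $k$, and sees

$$\mathscr T_k=\sigma(R_{k+1},R_{k+2},\dots).$$

If $s\ne1$ on $J$, then $G$ is strictly monotone by (2.2), and the observer learns $Q$ from the frequency of likes. He may learn much more.

**Theorem 4.1.** *Suppose that $s(q)\neq1$ for all $q\in J$. With probability one, the following hold for every $k$ and every $h\in\{0,1\}^k$.*

(a) *If $s(Q)<1/2$, then $\mathsf P(h_k=h\mid\mathscr T_k)>0$.*

(b) *If $s(Q)\ge1/2$, then $\mathsf P(h_k=h\mid\mathscr T_k)>0$ if and only if $\pi(\cdot\mid h)=\pi_k$.*

In case (b) the observer recovers the entire density $\pi_k$, and therefore the belief of every later consumer, however large $k$ is. Two records with identical posteriors generate the same law for the future, so no observer could separate them. We do not know whether such pairs exist. They cannot differ in just one entry, which gives the next result.

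**Corollary 4.2.** *Suppose that $s\ne1$ on $J$. With probability one, $R_k$ is determined by $(R_j)_{j\ne k}$ if and only if $s(Q)\ge1/2$. If $1/2<s(Q)<1$, the posterior odds of the wrong value, given the other reviews up to $n$, are*

$$\exp\Big(-(1+o(1))\frac{I(1-s)^2C_k^2}{4s-2}\,n^{2s-1}\Big).$$

For a single missing review, the threshold comes from Theorem 3.1, since $\sum_n n^{2s-2}$ diverges exactly when $s\ge1/2$. Theorem 4.1(b) needs a further argument. Records such as $(1,0,0)$ and $(0,1,1)$ are not ranked by the order effect, and the traces of their differences could cancel. We prove that such cancellation has probability zero.

## 5 Exponential types

With exponential types, all qualities have the same long-run rating $\alpha=\mathsf P(\Theta+\varepsilon\ge0)$. The market still learns $Q$, but a reader needs every review in order to do so.

**Theorem 5.1.** *Let $\Theta$ be exponential and $p\ge H$.*

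(a) *The law of $(R_n)_{n\ge1}$ has the same null sets as that of an i.i.d. Bernoulli$(\alpha)$ sequence. In particular, $\mathsf P(h_k=h\mid\mathscr T_k)>0$ almost surely for all $k$ and $h$.*

(b) *For every $k$, the conditional law of $Q$ given $(R_j)_{j\ne k}$ almost surely consists of two atoms, at distance $C_k>0$.*

(c) *There is a constant $K$ such that, for all $k\ge1$,*

$$\mathsf E\,\mathrm{Var}(Q\mid h_k)\le K/k\qquad\text{and}\qquad\mathrm{Var}\big(\mathsf E[Q\mid\mathscr T_k]\big)\le K/k.$$

*If the prior is instead supported on $\{L,H\}$, both quantities are at most $K\mathrm e^{-ck}$ for some $c>0$.*

Here a review says only how quality compares with what its author expected. The expectations can be computed from the beginning of the record, and without the beginning the comparisons are almost useless. This relies on the information structure of IMS, in which the rate of sales is not observed.

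## A Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line.

### Proofs of Section 2

*Proof of Proposition 2.2.* Differentiation of (2.1) gives $\partial_qg>0$ and

$$\partial_mg(q,m)=-\lambda_\Theta(p-m)\big[g(q,m)-\bar F_\varepsilon(m-q)\big]<0.\tag{A.1}$$

Let $f$ and $\bar F$ be the density and survival function of $\Theta-(p-q)$ given $\Theta\ge p-q$, and let $\lambda=\lambda_\Theta(p-q)$. Then

$$a(q)=\int_0^\infty f_\varepsilon(-x)f(x)\,\mathrm dx,\qquad G(q)-\bar F_\varepsilon(0)=\int_0^\infty f_\varepsilon(-x)\bar F(x)\,\mathrm dx.$$

Consequently

$$s(q)=\frac{\int_0^\infty f_\varepsilon(-x)\,\lambda\bar F(x)\,\mathrm dx}{\int_0^\infty f_\varepsilon(-x)f(x)\,\mathrm dx}.$$

Comparing $f$ with $\lambda\bar F$ proves (a). In (b) we have $f\le\lambda$, so

$$\int_0^y2\lambda\bar F\ \ge\ \int_0^y2f\bar F=1-\bar F(y)^2\ \ge\ \int_0^yf,$$

and the last inequality is strict when $0<\bar F(y)<1$. On $(0,\infty)$ the function $f_\varepsilon(-x)$ decreases strictly to zero. It is therefore a mixture of the indicators of $[0,y]$, with a mixing measure of full support. Integrating over $y$ gives $2s(q)>1$. □

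### Proofs of Section 3

Define $\ell_r=\partial_q\log g_r$ and $\chi_r=\partial_m\ell_r$. By Assumption 2.1 and (A.1), these functions are holomorphic in $q$ on a fixed complex rectangle around $J$, and bounded there uniformly in $m\in J$. On $J^2$, they and each of their $q$-derivatives are Lipschitz. Also,

$$\ell_1-\ell_0=\frac{\partial_qg}{g(1-g)}>0.$$

The first lemma contains a strict form of the increasing likelihood ratio property of IMS.

**Lemma A.1.** *We have $\chi_0,\chi_1>0$ on $J^2$, and $\sum_rg_r(q,q)\chi_r(q,q)=s(q)I(q)$.*

*Proof.* The score $\ell_1(q,m)$ is the average of $(f_\varepsilon/\bar F_\varepsilon)(p-q-x)$ over $x>p-m$, with weights $\bar F_\varepsilon(p-q-x)\,\mathrm dF_\Theta(x)$. Likewise, $\ell_0$ is the average of $-(f_\varepsilon/F_\varepsilon)(p-q-x)$ with weights $F_\varepsilon(p-q-x)\,\mathrm dF_\Theta(x)$.

Strict log-concavity makes both integrands strictly decreasing in $x$. Raising $m$ adds weight, at a positive rate, at the left endpoint, where the integrand exceeds its average. Hence $\chi_r>0$. The identity follows by differentiating $\sum_rg_r\ell_r=0$ in $m$. □

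**Edited records.** Fix a finite set $S$ of positions, and let $k=\max S$. Reverse the reviews in $S$, and mark with a tilde the quantities computed from the edited sequence. Set

$$\delta_n=\tilde m_n-m_n,\qquad\Phi_n=\partial_q\log(\tilde\pi_n/\pi_n).$$

The prior cancels in $\Phi_n$, which is therefore holomorphic on the rectangle. For $n\ge k$,

$$\Phi_{n+1}=\Phi_n+\delta_n\bar\chi_n,\qquad\bar\chi_n(q)=\int_0^1\chi_{R_{n+1}}(q,m_n+t\delta_n)\,\mathrm dt.\tag{A.2}$$

Let $\pi_n^t\propto\pi_n^{1-t}\tilde\pi_n^{\,t}$ for $t\in[0,1]$. The derivative in $t$ of the mean of $\pi_n^t$ is the covariance of $q$ and $\log(\tilde\pi_n/\pi_n)$. This covariance equals $\frac12\mathsf E_t\big[(X-Y)\int_Y^X\Phi_n\big]$, where $X$ and $Y$ are independent with density $\pi_n^t$. Integrating over $t$ gives

$$\delta_n=w_n\int\Phi_n\,\mathrm d\kappa_n,\qquad w_n=\int_0^1\mathrm{Var}(\pi_n^t)\,\mathrm dt,\tag{A.3}$$

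where $\kappa_n$ is the probability measure with density

$$\frac1{2w_n}\int_0^1\mathsf E_t\big[|X-Y|\,\mathbb 1_{\{q\text{ lies between }X\text{ and }Y\}}\big]\,\mathrm dt.$$

Call a nonempty edit *monotone* if all the reviews in $S$ have the same value.

**Lemma A.2.**

(a) *If the edit only turns dislikes into likes, then $\Phi_n>0$ on $J$ and $\delta_n>0$ for all $n\ge k$. The signs are reversed for the opposite kind of edit.*

(b) *For any edit, $\Phi_k\not\equiv0$ implies $\Phi_n\not\equiv0$ for all $n\ge k$.*

*Proof.* (a) For $S=\{k\}$ we have $\Phi_k=(\ell_1-\ell_0)(\cdot,m_{k-1})>0$, and (A.2)–(A.3) propagate the sign. This holds for every sequence of reviews. For a larger $S$, make the changes one at a time and add the results.

(b) If $\Phi_{n+1}\equiv0$, then $\Phi_n=-\delta_n\bar\chi_n$. By (A.3), $\delta_n$ is then a positive multiple of $-\delta_n$. So $\delta_n=0$ and $\Phi_n\equiv0$. □

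**Concentration.** Let $\mathscr F_n=\sigma(h_n)$, $\mathscr G_n=\sigma(Q,h_n)$ and $\eta_n=n^{-1/2}(1+\log n)$. We may assume $L<Q<H$. In pathwise estimates, constants may depend on the sample point and on $S$, but not on $n$, $q$ or $t$. *For the edits $S=\{k\}$ they do not depend on $k$ either.*

Write $y_j=g(Q,m_{j-1})=\mathsf P(R_j=1\mid\mathscr G_{j-1})$ and

$$u(q;m,y)=y\ell_1(q,m)+(1-y)\ell_0(q,m)=(\ell_1-\ell_0)(q,m)\,[y-g(q,m)].$$

Up to a bounded term, $\partial_q\log\tilde\pi_n$ equals $\sum_{j\le n}\ell_{R_j}(q,\tilde m_{j-1})$. The $j$-th summand has conditional mean $u(q;\tilde m_{j-1},y_j)$ given $\mathscr G_{j-1}$. The same statements hold after one more differentiation in $q$.

By Azuma's inequality, for a large enough $K$, a deviation from the sum of conditional means exceeding $K\sqrt{n\log n}$ has probability $O(n^{-4})$ at each fixed $q$. Take a union bound over a grid of mesh $1/n$, and use Lipschitz continuity and the Borel–Cantelli lemma. Almost surely,

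$$\sup_{q\in J}\Big|\partial_q^{\,i}\Big(\partial_q\log\tilde\pi_n(q)-\sum_{j\le n}u(q;\tilde m_{j-1},y_j)\Big)\Big|=o(n\eta_n),\qquad i=0,1.\tag{A.4}$$

This holds for the unedited sequence and for every $S$. A further union bound makes it uniform over $S=\{k\}$ with $k\le n$.

**Lemma A.3.** *The following hold almost surely.*

(a) *$m_n-Q=O(\eta_n)$.*

(b) *Let $\underline m$ and $\overline m$ be the lower and upper limits of $\tilde m_n$. Either $\overline m=L$ or $G(\overline m)\le G(Q)$. Either $\underline m=H$ or $G(\underline m)\ge G(Q)$.*

(c) *Let $\rho_n=\eta_n+n^{-1}\sum_{j<n}|\delta_j|$. There is $\rho_*>0$ such that, whenever $\rho_n\le\rho_*$, each $\pi_n^t$ has mean $Q+O(\rho_n)$ and variance $(1+O(\rho_n))/(nI)$. Its third and fourth central moments are $O(\rho_nn^{-3/2})$ and $O(n^{-2})$, and its supremum is $O(\sqrt n)$. Furthermore, $\int(q-Q)^2\,\mathrm d\kappa_n=O(\rho_n^2)$.*

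*Proof.* (a) For every $m$, the function $u(q;m,g(Q,m))$ has the sign of $Q-q$ and modulus at least $c|Q-q|$. By (A.4), for large $n$ and $|q-Q|\ge\eta_n$, the derivative of $\log\pi_n$ has that sign and modulus at least $cn\eta_n$. So $\pi_n$ gives mass $O(\eta_n^{-1}\mathrm e^{-cn\eta_n^2})$ to $\{|q-Q|>3\eta_n\}$.

(b) Suppose that $\overline m>L$ and $G(\overline m)>G(Q)$. The function $g$ is continuous, increasing in $q$ and decreasing in $m$. Hence there is $\beta\in(0,\overline m-L)$ such that $g(q,m)\ge G(Q)+\beta$ whenever $q\ge\overline m-\beta$ and $m\le\overline m+\beta$.

Since $y_j\to G(Q)$, (A.4) gives $\partial_q\log\tilde\pi_n\le-cn$ on $[\overline m-\beta,H]$ for large $n$. The mass of $\tilde\pi_n$ above $\overline m-\beta/2$ then tends to zero, contrary to the definition of $\overline m$. The other claim is symmetric.

(c) Put $V=\log\pi_n^t$ and $u_*(q)=u(q;Q,G(Q))$. By (a) and (A.4), for all values of $\rho_n$,

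$$V'/n=u_*+O(\rho_n),\qquad V''/n=u_*'+O(\rho_n).\tag{A.5}$$

The function $u_*$ has the sign of $Q-q$ and modulus at least $c|Q-q|$, and $u_*'(Q)=-I$. For small $\rho_n$, it follows that $V$ is unimodal with mode $x=Q+O(\rho_n)$, and that $V''=-nI(1+O(\rho_n))$ on the window $|q-x|\le\eta_n$.

On this window, $\pi_n^t(q)/\pi_n^t(x)$ lies between the two functions

$$\exp\big(-nI(1\pm K\rho_n)(q-x)^2/2\big).$$

Outside the window it is at most $\exp(-nI\eta_n^2/4)$, which decays faster than any power of $n$. So for $i\le4$, the $i$-th moment about $x$ differs from that of $N(0,1/(nI))$ by $O(\rho_nn^{-i/2})$, and $\pi_n^t(x)=O(\sqrt n)$.

For the last claim, note that when $X$ and $Y$ are both in the window, every point between them is within $O(\rho_n)$ of $Q$. The complementary event has probability smaller than any power of $n$. □

Applied to the unedited sequence, (c) gives $v_n=(1+O(\eta_n))/(nI)$. Let $\gamma_n=\mathsf P(R_{n+1}=1\mid\mathscr F_n)$. A Taylor expansion about $m_n$ shows that, for every record,

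$$\gamma_n=\int g(q,m_n)\pi_n(q)\,\mathrm dq=G(m_n)+O(v_n),\tag{A.6}$$

with a deterministic constant.

Let $\xi_{n+1}$ be $\chi_{R_{n+1}}(Q,Q)/I$ minus its conditional mean given $\mathscr G_n$. These are bounded martingale differences that do not depend on $S$, so $\sum_n\xi_{n+1}/n$ converges almost surely. By Lemmas A.1 and A.3, whenever $\rho_n\le\rho_*$,

$$w_n\bar\chi_n(Q)=\frac{s+\xi_{n+1}+O(\rho_n)}{n}.\tag{A.7}$$

**Lemma A.4.** *For a monotone edit and $n\ge k$, let $b_n=|\Phi_n(Q)|/n$. Almost surely,*

$$|\Phi_n(q)|\asymp nb_n\asymp1+\sum_{j<n}|\delta_j|\qquad\text{uniformly on }J,\tag{A.8}$$

$$|\delta_n|=\frac{b_n}{I}\big(1+O(\eta_n+b_n)\big),\tag{A.9}$$

$$\log\frac{b_{n+1}}{b_n}=\frac{s-1+\xi_{n+1}+O(\eta_n+b_n)}n.\tag{A.10}$$

*Proof.* By Lemma A.2,

$$|\Phi_n|=|\Phi_k|+\sum_{k\le j<n}|\delta_j|\bar\chi_j.$$

The functions $|\Phi_k|$ and $\bar\chi_j$ lie between positive constants and are uniformly Lipschitz. This gives (A.8). It also gives $\rho_n\asymp\eta_n+b_n$ and $\Phi_n(q)=\Phi_n(Q)(1+O(|q-Q|))$.

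If $\rho_n\le\rho_*$, then (A.3) and Lemma A.3(c) yield $\delta_n=w_n\Phi_n(Q)(1+O(\rho_n))$, which implies (A.9). Substituting in (A.2) and using (A.7) yields (A.10).

If $\rho_n>\rho_*$, then either $n$ is bounded or $b_n$ is bounded below. Since $b_n\ge c/n$, it is bounded below in both cases. The two claims then say only that $|\delta_n|=O(b_n)$ and $\log(b_{n+1}/b_n)=O(1/n)$. Both follow from $|\delta_n|\le H-L$. □

**Lemma A.5.** *With exponential types, $v_n\le K/(n+1)$ for a deterministic $K$, and the law of $(R_n)$ is equivalent to the i.i.d. Bernoulli$(\alpha)$ law.*

*Proof.* By lack of memory, $g(q,m)$ depends only on $q-m$. Hence $G\equiv\alpha$ and $\partial_q\ell_r=-\chi_r\le-c$. Every record of length $n$ therefore has $\partial_q^2\log\pi\le K-cn$.

A density on an interval whose logarithm has second derivative at most $-\beta<0$ has variance at most $1/\beta$ (Brascamp and Lieb, 1976). This proves the bound on $v_n$.

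By (A.6), $|\gamma_n-\alpha|\le K/(n+1)$ for every record. The likelihood ratio martingale of either law with respect to the other thus has second moment at most $\prod_n(1+K(n+1)^{-2})<\infty$. So the two laws are equivalent. □

*Proof of Theorem 3.1.* For $S=\{k\}$ we have $\Delta_{k,n}=|\delta_n|$.

(a) Consider any monotone edit. Since $G$ is strictly increasing, Lemma A.3(b) gives $\tilde m_n\to Q$, and so $b_n\to0$ by (A.8). Summing (A.10) gives $b_n=n^{s-1+o(1)}$, whence $\sum b_n/n<\infty$. Summing (A.10) again shows that $\log(n^{1-s}b_n)$ converges. By (A.9),

$$n^{1-s}|\delta_n|\text{ has a limit in }(0,\infty)\text{ for every monotone edit.}\tag{A.11}$$

Now take $S=\{k\}$ and let $k\to\infty$. Then $kb_k=(\ell_1-\ell_0)(Q,m_{k-1})\to I/a$. The sums of $(\xi_{j+1}+O(\eta_j))/j$ over intervals in $[k,\infty)$ tend to zero uniformly.

For large $k$, the term $O(b_j)$ in (A.10) is at most $(1-s)/2$ as long as $b_j\le2b_k$. Induction on $n$ therefore gives $b_n\le2b_k(n/k)^{-(1-s)/2}$, so that $\sum_{n\ge k}b_n/n=O(b_k)\to0$. Summing (A.10) once more,

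$$b_n=(1+o(1))\,b_k\,(n/k)^{s-1}$$

uniformly in $n\ge k$. The claim follows from (A.9).

(b) By Lemma A.5, the edited and unedited sequences have equivalent laws. So Lemma A.3(a) implies that $\tilde m_n=\tilde Q+O(\eta_n)$ almost surely, for some limit $\tilde Q$. If $\tilde Q=Q$, then $b_n=O(\eta_n)$ by (A.8). But then (A.10), with $s=1$, says that $\log b_n$ converges to a finite limit, a contradiction. Thus $C_k=|\tilde Q-Q|>0$.

(c) Choose $\beta>0$ so that the term $O(b_n)$ in (A.10) has modulus at most $s-1$ when $b_n\le\beta$. On any sufficiently late interval of time during which $b_n\le\beta$, the sequence $\log b_n$ falls by at most one. Its individual steps are $O(1/n)$. Hence $\liminf b_n>0$.

Suppose that $R_k=0$. Then $\Phi_n\ge cn$ on $J$ by (A.8). Adding (A.5) for the unedited sequence shows that, for large $n$, $\partial_q\log\tilde\pi_n\ge cn$ on $[L,Q+\beta']$ for some $\beta'>0$. So $\underline m>Q$. Since $G$ is strictly decreasing, Lemma A.3(b) forces $\underline m=H$. The case $R_k=1$ is symmetric. □

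### Proofs of Section 4

To compare a record $h\in\{0,1\}^k$ with the realized one, we work separately on each event on which $h_k$ is constant, and let $S$ be the set of positions where the two differ. The results above remain valid when $k$ is any fixed upper bound for $S$.

**Lemma A.6.** *Almost surely, $\mathsf P(h_k=h\mid\mathscr T_k)>0$ if and only if $\sum_n(\tilde\gamma_n-\gamma_n)^2<\infty$.*

*Proof.* Given $R_{k+1},\dots,R_n$, the odds of $h$ against the realized record are a constant multiple of

$$Z_n=\prod_{k\le j<n}\Big(\frac{\tilde\gamma_j}{\gamma_j}\Big)^{R_{j+1}}\Big(\frac{1-\tilde\gamma_j}{1-\gamma_j}\Big)^{1-R_{j+1}}.$$

The conditional probabilities of both records converge to those given $\mathscr T_k$. The limit for the realized record is almost surely positive. It therefore suffices to decide whether $Z_n\to0$.

Write $\log Z_n=M_n-\sum_{k\le j<n}\mathrm{kl}(\gamma_j,\tilde\gamma_j)$, where $\mathrm{kl}$ is the binary relative entropy and $M$ is an $(\mathscr F_n)$-martingale with bounded increments. All the probabilities involved lie in a compact subinterval of $(0,1)$. So both the sum and the predictable variation $\langle M\rangle_n$ are comparable to $\sum_{k\le j<n}(\tilde\gamma_j-\gamma_j)^2$.

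If this series converges, so does $M_n$, and $\log Z_n$ has a finite limit. Otherwise $M_n=o(\langle M\rangle_n)$, and

$$\log Z_n\sim-\sum_{k\le j<n}\mathrm{kl}(\gamma_j,\tilde\gamma_j)\to-\infty.\tag{A.12}$$

□

The next lemma excludes cancellation.

**Lemma A.7.** *For every $S$, the event $E=\{\Phi_k\not\equiv0,\ s(Q)\ge1/2,\ \sum_n\delta_n^2<\infty\}$ is null.*

*Proof.* We show that on $E$ the functions $\Phi_n$ converge to a holomorphic function that vanishes at $Q$. We then exclude every possible order of vanishing.

*Step 1: convergence.* On $E$, the Cauchy–Schwarz inequality gives

$$A_n:=1+\sum_{j<n}|\delta_j|=o(\sqrt n).$$

Thus $\rho_n=O(\eta_n)$, and Lemma A.3(c) applies for large $n$. By (A.2), $\Phi_n$ and each of its derivatives are $O(A_n)$ on $J$.

Put $d_n=\Phi_n(Q)$ and $e_n=\int(\Phi_n-d_n)\,\mathrm d\kappa_n$. Then $\delta_n=w_n(d_n+e_n)$, and

$$d_{n+1}=\big(1+w_n\bar\chi_n(Q)\big)d_n+O(|e_n|/n).$$

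By (A.7), $\Pi_n:=\prod_{k\le j<n}(1+w_j\bar\chi_j(Q))\asymp n^s$. Since $d_n=o(\sqrt n)$ and $s\ge1/2$, we have $d_n/\Pi_n\to0$. Summing the increments of $d_j/\Pi_j$ over $j\ge n$ gives

$$|d_n|+n|\delta_n|=O\Big(|e_n|+n^s\sum_{j\ge n}j^{-1-s}|e_j|\Big).\tag{A.13}$$

Lemma A.3(c) gives $e_n=O(\eta_nA_n)=O(\log n)$. By (A.13), $\delta_n=O(n^{-1}\log n)$, and so $A_n=O(\log^2n)$. A second application gives $\delta_n=O(n^{-3/2}\log^3n)$, and so $A_n=O(1)$. A third gives $d_n=O(\eta_n)$ and

$$\tau_n:=\sum_{j\ge n}|\delta_j|=O(\eta_n).$$

By (A.2), $\Phi_n$ converges uniformly on the complex rectangle to a holomorphic function $\Phi$, and $\Phi(Q)=0$. On $J$, the difference $\Phi_n-\Phi$ and each of its derivatives are $O(\tau_n)$. In particular,

$$e_n=\int\Phi\,\mathrm d\kappa_n+O(\eta_n\tau_n).\tag{A.14}$$

*Step 2: $\Phi$ is not identically zero.* Suppose that it is. Since $\tau_n$ is nonincreasing, (A.13) and (A.14) give $\delta_n=O(\eta_n\tau_n/n)$, and hence $\tau_n=O(\eta_n\tau_n)$. Then $\tau_n=0$ and $\Phi_n\equiv0$ for large $n$, contrary to Lemma A.2(b). So $\Phi$ has a zero of some finite order $i$ at $Q$.

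*Step 3: order $i\ge2$ has probability zero.* In this case (A.14) gives $e_n=O(\eta_n^2)$, and (A.13) gives $\tau_n=O(\eta_n^2)$. Let $\psi_n=\Phi_n^{(i-1)}$. For some integer $N$, the following event $B_n$ then occurs for all large $n$:

$$\sup_J\pi_n\le N\sqrt n,\qquad\sup_J|\psi_n''|\le N,\qquad|\psi_n'(Q)|\ge1/N,\qquad|\psi_n(Q)|\le n^{-3/4}.$$

Fix $i$ and $N$. The function $\psi_n$ is $\mathscr F_n$-measurable, and the conditional density of $Q$ given $\mathscr F_n$ is $\pi_n$.

Suppose that the first two inequalities hold, and divide $J$ into finitely many intervals of length at most $1/(2N^2)$. If one of these contains a point where $|\psi_n'|\ge1/N$, then $|\psi_n'|\ge1/(2N)$ throughout it. The part of that interval where $|\psi_n|\le n^{-3/4}$ has length at most $4Nn^{-3/4}$.

Hence $\mathsf P(B_n)\le K_Nn^{-1/4}$, and the probability that $B_n$ occurs for all large $n$ is zero. A union over $i$ and $N$ completes the step.

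*Step 4: a simple zero has probability zero.* We derive a recursion for the $\mathscr F_n$-measurable quantity $x_n=\Phi_n(m_n)$.

The ratio $D_n=\tilde\pi_n/\pi_n$ satisfies $D_n'=\Phi_nD_n$ and $\int D_n\pi_n=1$. On $E$, it and its first three derivatives are therefore bounded uniformly in $n$, and $D_n(m_n)=1+O(1/n)$. Expand $\delta_n=\int(q-m_n)D_n\pi_n$ about $m_n$. The moment bounds of Lemma A.3(c) give

$$\delta_n=v_nx_n+O(\eta_nn^{-3/2}).$$

By Bayes' rule, $m_{n+1}-m_n=\sigma_n(R_{n+1}-\gamma_n)$, where

$$\sigma_n=\frac{\mathrm{Cov}_{\pi_n}\big(q,g(q,m_n)\big)}{\gamma_n(1-\gamma_n)}\asymp v_n\asymp\frac1n.$$

Evaluating (A.2) at $m_{n+1}$ now yields

$$x_{n+1}=\big(1+v_n\bar\chi_n(m_{n+1})\big)x_n+\Phi_n'(m_n)\sigma_n(R_{n+1}-\gamma_n)+O(\eta_nn^{-3/2}).$$

The product $\Gamma_n=\prod_{k\le j<n}(1+v_j\bar\chi_j(m_{j+1}))$ is $\mathscr F_n$-measurable. Its factors differ from those of $\Pi_n$ by $O(\eta_j/j)$, so $\Gamma_n\asymp n^s$ and $x_n/\Gamma_n\to0$. Sum the increments of $x_j/\Gamma_j$ over $j\ge n$, using $\Gamma_{j+1}/\Gamma_j=1+O(1/j)$, and multiply by $\sqrt n\,\Gamma_n$. On $E$ this gives

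$$\sqrt n\,x_n+\sum_{j\ge n}W_{n,j}(R_{j+1}-\gamma_j)=O(\eta_n),\qquad W_{n,j}=\sqrt n\,\frac{\Gamma_n}{\Gamma_j}\,\Phi_j'(m_j)\,\sigma_j.\tag{A.15}$$

If $\Phi'(Q)\ne0$, then for large $n$,

$$\sum_{j\ge n}W_{n,j}^2\asymp n^{1+2s}\sum_{j\ge n}j^{-2-2s}\asymp1.$$

So (A.15) predicts, at time $n$ and with vanishing error, a sum of future innovations whose variance is of order one. We show that this is impossible.

Let $E_N$ be the part of $E$ on which $1/N\le\sum_{j\ge n}W_{n,j}^2\le N$ for all $n\ge N$. It suffices to prove that $\mathsf P(E_N)=0$. On the whole probability space, define $Y_n$ as the series in (A.15), with term $j$ retained only if $\sum_{l=n}^jW_{n,l}^2\le N$. This truncation is predictable. Hence $\mathsf E[Y_n\mid\mathscr F_n]=0$, and Burkholder's inequality gives $\mathsf EY_n^4\le KN^2$. On $E_N$, we have $Y_n+\sqrt n\,x_n\to0$ almost surely.

Since $Q=\lim m_n$, the event $E_N$ is determined by the reviews, up to a null set. Choose $F_n\in\mathscr F_n$ with $\mathsf P(F_n\triangle E_N)\to0$. Then

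$$\mathsf E\big[\mathbb 1_{F_n}Y_n\arctan Y_n\big]=\mathsf E\big[\mathbb 1_{F_n}Y_n\big(\arctan Y_n+\arctan(\sqrt n\,x_n)\big)\big]\to0.$$

The equality uses $\mathsf E[Y_n\mid\mathscr F_n]=0$. The limit holds because $Y_n$ is bounded in $L^2$, while the factor multiplying it is bounded and tends to zero in probability.

It follows that $\mathbb 1_{F_n}Y_n\to0$ in probability, and in $L^2$ by the fourth-moment bound. On the other hand, orthogonality of martingale increments and $\gamma_j(1-\gamma_j)\ge c$ give

$$\mathsf E\big[\mathbb 1_{F_n}Y_n^2\big]\ge\frac cN\,\mathsf P(F_n\cap E_N).$$

Therefore $\mathsf P(E_N)=0$. □

*Proof of Theorem 4.1.* (a) By continuity, $s<1$ on $J$. By Lemma A.2(a), $\tilde m_n$ lies between the beliefs obtained by replacing the first $k$ reviews with all dislikes and with all likes. Each of these is an empty or monotone edit, so (A.11) gives $\delta_n=O(n^{s-1})$.

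Then $\rho_n\to0$, so Lemma A.3(c) and (A.6) give $\tilde\gamma_n-\gamma_n=O(n^{s-1})$. This sequence is square-summable when $s<1/2$, and Lemma A.6 applies.

(b) If $\pi(\cdot\mid h)=\pi_k$, then $\tilde\gamma_n=\gamma_n$ for all $n\ge k$, and Lemma A.6 gives a positive probability.

For the converse, let $B=\{\mathsf P(h_k=h\mid\mathscr T_k)>0\}$. If $A\in\mathscr T_k$ and $\mathsf P(A,\,h_k=h)=0$, then $\mathsf E[\mathbb 1_A\mathsf P(h_k=h\mid\mathscr T_k)]=0$, so $\mathsf P(A\cap B)=0$. Thus any property of the later reviews that holds almost surely when the true record is $h$ also holds almost surely on $B$.

One such property is $\tilde v_n=O(1/n)$. By (A.6), on $B$,

$$G(\tilde m_n)-G(m_n)=\tilde\gamma_n-\gamma_n+O(1/n).$$

The right side is square-summable by Lemma A.6, and $|G'|$ is bounded away from zero by (2.2). Hence $\sum\delta_n^2<\infty$ on $B$. If also $s(Q)\ge1/2$, Lemma A.7 gives $\Phi_k\equiv0$ almost surely, that is, $\pi(\cdot\mid h)=\pi_k$. □

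*Proof of Corollary 4.2.* The two candidate records $(h_{k-1},0)$ and $(h_{k-1},1)$ have different posteriors by Lemma A.2(a). The first claim therefore follows from Theorem 4.1.

If $1/2<s<1$, then Theorem 3.1(a), Lemma A.3(c), (2.2) and (A.6) give $|\tilde\gamma_n-\gamma_n|\sim a(1-s)C_kn^{s-1}$. Thus

$$\mathrm{kl}(\gamma_n,\tilde\gamma_n)\sim\tfrac12I(1-s)^2C_k^2\,n^{2s-2},$$

and the rate follows from (A.12). □

### Proofs of Section 5

*Proof of Theorem 5.1.* (a) Equivalence is part of Lemma A.5. A conditional probability that is almost surely positive under one law remains so under any equivalent law.

(b) By equivalence, both values of $R_k$ have positive conditional probability given the other reviews. Since $Q=\lim m_n$, they lead to two values of $Q$. These differ by $C_k>0$ by Theorem 3.1(b).

(c) Write

$$\mathsf E[Q\mid\mathscr T_k]-m_0=\mathsf E[Q-m_k\mid\mathscr T_k]+\big(\mathsf E[m_k\mid\mathscr T_k]-m_0\big).$$

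The first term has second moment at most $\mathsf Ev_k$. By Pinsker's inequality, the second has second moment at most $(H-L)^2/2$ times the mutual information between $h_k$ and the later reviews.

That mutual information is at most the expected relative entropy of the conditional law of the later reviews, given $h_k$, with respect to any fixed law. Take the i.i.d. Bernoulli$(\alpha)$ law. By the chain rule, the bound is $\sum_{n\ge k}\mathsf E\,\mathrm{kl}(\gamma_n,\alpha)$. The expansion (A.6) holds for any prior on $J$, so for any such prior

$$\mathrm{Var}\big(\mathsf E[Q\mid\mathscr T_k]\big)\le2\,\mathsf Ev_k+K\sum_{n\ge k}\mathsf Ev_n^2.$$

Under Assumption 2.1(a), Lemma A.5 now gives both bounds.

For a prior on $\{L,H\}$, Bayes' rule gives

$$\mathsf E\big[\sqrt{v_{n+1}}\mid\mathscr F_n\big]=\sqrt{v_n}\sum_r\sqrt{g_r(H,m_n)g_r(L,m_n)}\le(1-c)\sqrt{v_n},$$

because $g(H,m)-g(L,m)$ is bounded away from zero. Since $v_n$ is bounded, $\mathsf Ev_n$ and $\mathsf Ev_n^2$ decay exponentially. □
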